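\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb E}

\title{Superlinear convergence of a quasi-Newton method on randomly perturbed nonsmooth convex-concave saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study convex-concave saddle point problems made of two arbitrary proximable functions and a coupling with Lipschitz gradient. Without further assumptions, no first-order method converges superlinearly on all of them. We show that a small random perturbation of the linear terms removes this obstruction, provided that the perturbed problems have uniformly bounded solutions. With probability close to one, a randomized Broyden method brings the self-centered smoothed gap of the perturbed problem below $\epsilon$ in $O(\log(1/\epsilon)/\log\log(1/\epsilon))+C$ gradient and proximal evaluations. The constant in the first term is absolute. The term $C$ does not depend on $\epsilon$ and is polynomial in the dimension, the inverse relative size of the perturbation and the inverse failure probability. We assume no second derivative, semismoothness, strict complementarity or error bound. A matching lower bound shows that the dependence on $\epsilon$ is optimal. On every solvable instance, the method also keeps the $O(1/t)$ residual guarantee of optimal first-order methods.
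\end{abstract}

\section{Introduction}

In 1973, Broyden, Dennis and Mor\'e \cite{BDM73} proved that a method which only evaluates a map can find its zero superlinearly, by learning the Jacobian along the way. Explicit rates came much later. Bounds of the form $(C/k)^{k/2}$ are now known for minimization \cite{RN22,JM23} and, globally, for strongly monotone equations \cite{JM24}. These results need a Jacobian that is invertible and varies in a controlled way, for instance Lipschitz continuously.

Saddle point problems with proximable terms offer neither property, since a proximal operator is merely Lipschitz. Restarted primal-dual methods converge linearly under an error bound \cite{Fer23,AHLL23}, at a rate that depends on its constant. Fercoq \cite{Fer25} recast these problems as the minimization of the self-centered smoothed duality gap, with the aim of importing tools from function minimization. He reported a promising experiment with L-BFGS and left it without proof. This raises a basic question: can quasi-Newton ideas provably beat linear convergence when nothing is known about the nonsmooth terms but their convexity?

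In the worst case they cannot, even in dimension one (Proposition~\ref{prop:worst}). In this work, we show that they can on a typical instance. We follow the model of smoothed analysis \cite{ST04}: the functions are arbitrary, and the linear terms are drawn uniformly from a small cube of half-width $\sigma$. Let $d$ be the dimension, $L$ the Lipschitz constant of the gradient of the coupling, and $D$ a bound on the distance from the starting point to the solutions of the perturbed problems (Assumption~\ref{ass}). We give an algorithm that only needs to know $L$, and we prove the following.
\begin{itemize}
\item With probability at least $1-2p$, for all $N\geq2$, it computes $N$ bits of accuracy in
\[
O\Big(\frac{N}{\log N}\Big)+\mathrm{poly}\Big(d,\frac{LD}{\sigma},\frac1p\Big)
\]
evaluations, where the constant in $O(\cdot)$ is absolute (Theorem~\ref{thm:main}). For strongly convex-concave problems, $LD/\sigma$ enters only through its logarithm, and the condition number enters polynomially.
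\item For almost every linear term such that a saddle point exists, the residual after $t$ evaluations is almost surely at most $t^{-t/32}$ for large $t$ (Corollary~\ref{cor:ae}).
\item For every linear term such that a saddle point exists, the residual is $O(1/t)$ (Theorem~\ref{thm:global}).
\item No first-order algorithm improves on the order $N/\log N$ in this model (Theorem~\ref{thm:lower}).
\end{itemize}

The proof does not use differentiability at the solution, which comes with no uniform rate. It counts scales instead. A Lipschitz map can be far from affine at every scale around a given point, but the set of points with many such scales is exponentially small. The solution of the perturbed problem has a bounded density, so it is unlikely to fall in this set. The map is then almost affine at most scales, though only in mean square. We therefore evaluate it at random points near the iterate, and use these values both in the step and in the secant update.

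The scope of the result should be clear. The superlinear guarantee concerns the perturbed problem, and it says nothing about a prescribed instance. The polynomial has a high degree, so we make no claim about practical accuracies. Finally, the method stores a $d\times d$ matrix and decreases a residual that dominates the smoothed gap. It is not the L-BFGS scheme of \cite{Fer25}.

\paragraph{Other related works}
Superlinear convergence on nonsmooth equations has so far come from local structure. Broyden's method tolerates nonsmoothness away from the solution if a strong form of differentiability holds there \cite{IK92}. SuperMann \cite{TP19} applies it to splitting algorithms under assumptions of this type, and we borrow from this literature the idea of falling back on a convergent method. Semismooth Newton methods \cite{QS93} use generalized Jacobians, and SuperPolyak \cite{CD24} uses subgradients of a sharp semismooth function. Secant updates along random directions are analyzed in \cite{YLZ21} for smooth equations.

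It is classical that generic linear terms bring regularity. A maximal monotone operator is differentiable almost everywhere in the interior of its domain \cite{Mig76,AA99}, and generic semi-algebraic problems are nondegenerate \cite{DIL16}. These statements are qualitative. Quantitative ones exist for the condition number of linear programs \cite{DST11}. Average-case results for zero finding, such as \cite{NRW95}, draw a smooth scalar function at random, whereas our functions are chosen adversarially.

The fact that Lipschitz maps are almost affine at most locations and scales is due to Dorronsoro \cite{Dor85}, and Hyt\"onen and Naor \cite{HN19} obtained it with Gaussian smoothing. We prove the variant that we need. Our contribution is to transfer it to the solution of a perturbed problem and to turn it into an optimal convergence rate.

\section{Problem}

For a vector $b=(b_x,b_y)$, we consider
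\[
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L_b(x,y):=f(x)+\Phi(x,y)-g^*(y)-\langle b_x,x\rangle+\langle b_y,y\rangle .
\]
The functions $f$ and $g^*$ are proper, convex and lower semicontinuous, and $\Phi$ is convex-concave and differentiable. The setting of \cite{Fer25} is $\Phi(x,y)=\langle Ax,y\rangle$, and $m=0$ gives composite convex minimization. We write $z=(x,y)$, $d=n+m$, $F(z)=f(x)+g^*(y)$ and $T=(\nabla_x\Phi,-\nabla_y\Phi)$.

We assume that $T$ is $L$-Lipschitz. After dividing $\mathcal L_b$ by $L$, \emph{we take $L=1$ from now on}. The operator $\mathcal T=T+\partial F$ is maximal monotone, and the set of saddle points is $\mathcal T^{-1}(b)$. An \emph{evaluation} consists of one computation of $T$ and at most one of $\prox_F$. For $\beta>0$, the self-centered smoothed gap \cite{Fer23,Fer25} is
\[
G_\beta(z)=\sup_{z'}\ \mathcal L_b(x,y')-\mathcal L_b(x',y)-\frac\beta2\|z-z'\|^2 .
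\]

Let $z_0$ be the starting point. Our probabilistic results use the following model.

\begin{assumption}\label{ass}
The vector $b$ is uniform on $Q=[-\sigma,\sigma]^d$, where $\sigma>0$. There is $D>0$ such that for all $b'\in2Q$, the set $\mathcal T^{-1}(b')$ is nonempty and lies in the ball of radius $D$ around $z_0$.
\end{assumption}

The second sentence holds for every $\sigma$ if $F$ has a bounded domain or if $\mathcal T$ is strongly monotone. It holds for small $\sigma$ whenever $0$ is interior to the range of $\mathcal T$, by local boundedness of monotone operators \cite[Cor.~12.38]{RW98}.

We write $|\cdot|$ for Lebesgue measure, $\|\cdot\|_F$ for the Frobenius norm and $(e_i)$ for the canonical basis. The vector $\xi$ is standard Gaussian in $\mathbb R^d$. We set $Q'=(1+1/d)Q$, so that $|Q'|\leq e|Q|$.

\section{Basic properties}

We work with Robinson's normal map \cite{Rob92} and its residual,
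\[
\Psi(w)=w-\prox_F(w)+T(\prox_F(w)),\qquad r(w)=\|\Psi(w)-b\| .
\]
The map $\Psi$ costs one evaluation and does not depend on $b$.

\begin{proposition}\label{prop:normal}
The map $\Psi$ is $2$-Lipschitz. We have $z=\prox_F(w)$ and $b'=\Psi(w)$ if and only if $b'\in\mathcal T(z)$ and $w=z-T(z)+b'$. Moreover, $G_\beta(\prox_F(w))\leq r(w)^2/(2\beta)$ for all $\beta>0$.
\end{proposition}
\begin{proof}
The maps $\prox_F$, $I-\prox_F$ and $T$ are $1$-Lipschitz. The equivalence follows from the fact that $z=\prox_F(w)$ if and only if $w-z\in\partial F(z)$. For this $z$, convexity and concavity give $\mathcal L_b(x,y')-\mathcal L_b(x',y)\leq\langle\Psi(w)-b,z-z'\rangle$. We subtract $\frac\beta2\|z-z'\|^2$ and maximize in $z'$.
\end{proof}

Under Assumption~\ref{ass}, let $Z(b')$ be the point of $\mathcal T^{-1}(b')$ closest to $z_0$, for $b'\in2Q$. We define
\[
W(b')=Z(b')-T(Z(b'))+b',\qquad w_*=W(b).
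\]
Then $\Psi(W(b'))=b'$. The next proposition provides an error bound with high probability. It quantifies the fact that monotone maps have bounded variation \cite{AA99}.

\begin{proposition}\label{prop:eb}
Suppose that Assumption~\ref{ass} holds. Let $p\in(0,1)$, $\rho=\sigma/(2d^{3/2})$ and $\kappa=1+180d^3D/(\sigma p)$. There is a set $\mathcal E\subset Q$ of probability at least $1-p$ such that for all $b\in\mathcal E$,
\begin{equation}\label{eq:eb}
\|w-w_*\|\leq\kappa\, r(w)\qquad\text{whenever } r(w)\leq\rho .
\end{equation}
If $\mathcal T$ is $\mu$-strongly monotone, the inequality holds for all $b\in Q$ and all $w$ with $\kappa=1+2/\mu$.
\end{proposition}
\begin{proof}
Let $z=\prox_F(w)$ and $b'=\Psi(w)$. By Proposition~\ref{prop:normal}, $z\in\mathcal T^{-1}(b')$ and $\|w-w_*\|\leq2\|z-Z(b)\|+r(w)$. This settles the strongly monotone case. In general, we have to bound $\|z-Z(b)\|$, and we may assume $z_0=0$.

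Let $Z_l$ be the Yosida approximation of $\mathcal T^{-1}$ with parameter $1/l$. It is monotone and Lipschitz. On $2Q$ it satisfies $\|Z_l\|\leq D$ and converges pointwise to $Z$ \cite[Prop.~2.6]{Bre73}. In particular, $Z$ and $W$ are Borel. For $\tau=\sigma/(dD)$, the map $I+\tau Z_l$ is injective and sends $Q'$ into $(1+2/d)Q$. Wherever the Jacobian $Z_l'$ exists, monotonicity gives $\|(I+\tau Z_l')v\|^2\geq\|v\|^2+\tau^2\|Z_l'v\|^2$. Thus all singular values of $I+\tau Z_l'$ are at least $1$, and the largest is at least $\tau\|Z'_l\|$. The area formula yields
\[
\tau\int_{Q'}\|Z_l'\|\leq\int_{Q'}|\det(I+\tau Z_l')|\leq e^2|Q| .
\]

Let $\lambda=15d^2D/(\sigma p)$. We apply the one-dimensional Hardy--Littlewood maximal inequality, whose constant is $2$, on the lines parallel to each axis. Outside a subset of $Q$ of probability at most $2de^2/(\tau\lambda)\leq p$, we get
\begin{equation}\label{eq:axes}
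\|Z_l(b+te_i)-Z_l(b)\|\leq\lambda|t|\qquad\text{for all } i \text{ and all } |t|\leq\sigma/d .
\end{equation}
Let $\mathcal E$ be the set of $b$ that satisfy \eqref{eq:axes} for infinitely many $l$. By Fatou's lemma it has probability at least $1-p$, and on $\mathcal E$ the map $Z$ satisfies \eqref{eq:axes} too.

Fix $b\in\mathcal E$ and a number $r\in(0,\rho]$ with $r\geq\|b'-b\|$. Let $\zeta=z-Z(b)$ and choose $i$ with $|\zeta_i|\geq\|\zeta\|/\sqrt d$. Take $t=\pm2\sqrt d\,r$ with the sign of $\zeta_i$, so that $|t|\leq\sigma/d$. By monotonicity,
\[
0\leq\langle z-Z(b+te_i),\,b'-b-te_i\rangle\leq r\|\zeta\|-2r\|\zeta\|+\lambda|t|(r+|t|).
\]
Hence $\|\zeta\|\leq6d\lambda r$. We let $r$ decrease to $r(w)$ and note that $\kappa=1+12d\lambda$.
\end{proof}

\section{Approximate linearity at most scales}

For a Lipschitz map $\phi:\mathbb R^d\to\mathbb R^d$ and a scale $s>0$, we define
\begin{align*}
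J_s\phi(w)&=s^{-1}\E\big[\phi(w+s\xi)\xi^\top\big],\\
\osc_s\phi(w)^2&=s^{-2}\E\|\phi(w+s\xi)-\phi(w)\|^2,\\
\alpha_s\phi(w)^2&=s^{-2}\E\|\phi(w+s\xi)-\phi(w)-sJ_s\phi(w)\xi\|^2+\|J_s\phi(w)-J_{s/2}\phi(w)\|_F^2 .
\end{align*}
The matrix $J_s\phi$ is the best linear model at scale $s$. The number $\alpha_s\phi$ measures the error of this model and its change from one scale to the next. We omit $\phi$ when $\phi=\Psi$.

By orthogonality, the first term of $(\alpha_s\phi)^2$ equals $(\osc_s\phi)^2-\|J_s\phi\|_F^2$. Hence $\phi\mapsto\alpha_s\phi(w)$ is a seminorm that satisfies
\begin{equation}\label{eq:seminorm}
\alpha_s\phi\leq2\osc_s\phi+\osc_{s/2}\phi .
\end{equation}
We apply this to $\Psi$, and then to $\Psi(\cdot+v)-\Psi$, which is bounded by $2\|v\|$. We obtain
\begin{equation}\label{eq:alpha}
\alpha_s(w)\leq6\sqrt d,\qquad|\alpha_s(w+v)-\alpha_s(w)|\leq16\|v\|/s .
\end{equation}
In the sequel, all scales $s$ are integer powers of $2$. The following lemma is our version of Dorronsoro's estimate.

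\begin{lemma}\label{lem:carleson}
For every axis-parallel cube $P$ of side $h$,
\[
\frac1{|P|}\int_P\sum_{s\leq h}\alpha_s(w)^2\,dw\leq338\,d .
\]
\end{lemma}
\begin{proof}
Extend $\Psi|_P$ to $\mathbb R^d$ by successive reflections in the faces of $P$. The extension $\tilde\Psi$ is $2$-Lipschitz and $2h$-periodic. The function $\alpha_s\tilde\Psi$ is invariant under the reflections, so its mean over $P$ is its mean over a period.

Write $\tilde\Psi(w)=\sum_\omega c_\omega e^{\mathrm i\langle\omega,w\rangle}$. The Jacobian of $\tilde\Psi$ has squared Frobenius norm at most $4d$, so $\sum_\omega\|\omega\|^2\|c_\omega\|^2\leq4d$. With $a=s\|\omega\|$, the Fourier coefficients of $J_s\tilde\Psi$ are $\mathrm ie^{-a^2/2}c_\omega\omega^\top$. By Parseval's identity, the mean of $(\alpha_s\tilde\Psi)^2$ is
\[
\sum_{\omega\neq0}\|\omega\|^2\|c_\omega\|^2\Big[\Big(\frac{2-2e^{-a^2/2}}{a^2}-e^{-a^2}\Big)+\big(e^{-a^2/8}-e^{-a^2/2}\big)^2\Big].
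\]
Each of the two terms in the bracket is at most $\min(a^2,2/a^2)$. The sum of the bracket over all dyadic $s$ is therefore at most $16\sqrt2/3\leq8$. So the mean of $\sum_s(\alpha_s\tilde\Psi)^2$ is at most $32d$.

The difference $\phi=\Psi-\tilde\Psi$ is $4$-Lipschitz and vanishes on $P$. Let $w$ be uniform on $P$. Summing over coordinates, we get
\[
\E\dist(w+s\xi,P)^2\leq\frac dh\,\E\int_0^{s|\xi_1|}u^2\,du\leq0.54\,\frac{ds^3}h .
\]
The mean of $(\osc_s\phi)^2$ is thus at most $9ds/h$. By \eqref{eq:seminorm}, the mean of $(\alpha_s\phi)^2$ is at most $81ds/h$, and the sum of these bounds over $s\leq h$ is at most $162d$. We conclude with the triangle inequality, since $(\sqrt{32}+\sqrt{162})^2=338$.
\end{proof}

The law of $w_*$ may be concentrated on an exponentially small part of any cube, so a bound in the mean is not enough. We upgrade it to an exponential moment. Under Assumption~\ref{ass}, let $\ell$ be the power of $2$ in $[4(D+\sigma),8(D+\sigma))$ and let
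\[
\Lambda=\ln\big(16(1+D/\sigma)\big).
\]

\begin{proposition}\label{prop:rough}
Suppose that Assumption~\ref{ass} holds. Let $v_0,\dots,v_{N-1}$ be deterministic vectors with $\|v_j\|_\infty\leq\sigma/d$. Then
\[
\E_b\sum_{j=0}^{N-1}\alpha_{2^{-j}\ell}\big(W(b+v_j)\big)\leq310\,d\sqrt{\Lambda N}.
\]
\end{proposition}
\begin{proof}
Write $\alpha^j=\alpha_{2^{-j}\ell}$. Let $\nu$ be the law of $W(b')$ for $b'$ uniform on $Q'$. The law of $b+v_j$ is at most $e$ times the uniform law on $Q'$. It is therefore enough to prove $\int\sum_{j<N}\alpha^j\,d\nu\leq114d\sqrt{\Lambda N}$.

The measure $\nu$ is supported on the cube $P_0$ of side $\ell$ centered at $z_0-T(z_0)$. If $W(b')$ belongs to a set $A$, then $b'\in\Psi(A)$, and $|\Psi(A)|\leq2^d|A|$. Hence the density of $\nu$ with respect to the uniform probability on $P_0$ is at most $(\ell/\sigma)^d$.

We first work under the uniform probability. Let $\mathcal F_j$ be generated by the dyadic subcubes of $P_0$ of side $2^{-j}\ell$. Fix $\delta\in(0,6\sqrt d\,]$ and set $q=\lceil\log_2(32\sqrt d/\delta)\rceil$, which satisfies $q\leq6+d/(2\delta^2)\leq217d/\delta^2$. By \eqref{eq:alpha}, $\alpha^j$ varies by at most $\delta/2$ on each cube of $\mathcal F_{j+q}$. Let $Y_j$ be the indicator of the union of those cubes on which $\alpha^j$ exceeds $\delta$ somewhere. Then $Y_j$ is $\mathcal F_{j+q}$-measurable and
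\[
\mathbf 1\{\alpha^j>\delta\}\leq Y_j\leq4(\alpha^j)^2/\delta^2 .
\]
We bound $q$ terms by $1$ and apply Lemma~\ref{lem:carleson} to the others. This gives, for all $j\geq0$,
\[
\E\Big[\sum_{i\geq j}Y_i\,\Big|\,\mathcal F_{j+q}\Big]\leq q+\frac{1352d}{\delta^2}\leq\Gamma:=\frac{1600d}{\delta^2}.
\]
We now use Khasminskii's argument \cite{Kha59}. For $Y=\sum_jY_j$, we have $Y^l\leq l!\sum_{j_1\leq\dots\leq j_l}Y_{j_1}\cdots Y_{j_l}$. Conditioning on $\mathcal F_{j_{l-1}+q}$ replaces the sum over $j_l$ by $\Gamma$. Repeating this gives $\E Y^l\leq l!\,\Gamma^l$, and hence $\E e^{Y/(2\Gamma)}\leq2$.

Jensen's inequality and the density bound now yield
\[
\int Y\,d\nu\leq2\Gamma\ln\int e^{Y/(2\Gamma)}d\nu\leq2\Gamma\ln\big(2(\ell/\sigma)^d\big)\leq\frac{3200d^2\Lambda}{\delta^2}.
\]
This bounds the expected number of $j$ such that $\alpha^j>\delta$. For $\delta>6\sqrt d$, there is no such $j$. Therefore
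\[
\int\sum_{j<N}\alpha^j\,d\nu\leq\int_0^\infty\min\Big(N,\frac{3200d^2\Lambda}{\delta^2}\Big)d\delta=2d\sqrt{3200\Lambda N}\leq114d\sqrt{\Lambda N}.\qedhere
\]
\end{proof}

A Newton step also needs the matrix $J_s(w_*)$ to be well conditioned. The error bound alone does not give this, because a mean square approximation says little about a single direction. We compare $w_*$ with the solutions of $d$ neighboring problems, which are typical points as well. For $s\leq\rho$, let
\[
w_s^i=W\Big(b+\frac s\kappa e_i\Big),\qquad a_s=2d\,\alpha_s(w_*)+\sum_{i=1}^d\alpha_s(w_s^i),\qquad \eta_s(w)=\Psi(w)-b-J_s(w_*)(w-w_*).
\]

\begin{lemma}\label{lem:model}
Suppose that Assumption~\ref{ass} holds and that $b$ satisfies \eqref{eq:eb}. Let $s\leq\rho$.
\begin{enumerate}
\item[(i)] If $\|w-w_*\|\leq s$, then $\E_\xi\|\eta_s(w+s\xi)\|\leq2s\,\alpha_s(w_*)$.
\item[(ii)] If $\kappa a_s\leq1/2$, then $J_s(w_*)$ is invertible and $\|J_s(w_*)^{-1}\|\leq2\kappa\sqrt d$.
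\end{enumerate}
\end{lemma}
\begin{proof}
(i) The density of $w+s\xi$ with respect to the law of $w_*+s\xi$ has second moment $\exp(\|w-w_*\|^2/s^2)\leq e$. Moreover, $\E\|\eta_s(w_*+s\xi)\|^2\leq s^2\alpha_s(w_*)^2$. The claim follows from the Cauchy--Schwarz inequality.

(ii) Write $J=J_s(w_*)$. Since $r(w_s^i)=s/\kappa\leq\rho$, \eqref{eq:eb} gives $\|w_s^i-w_*\|\leq s$. The definition of $\alpha_s$ and Jensen's inequality give $\|\Psi(w_s^i)-\E\Psi(w_s^i+s\xi)\|\leq s\,\alpha_s(w_s^i)$. Together with (i) at $w=w^i_s$, this yields
\[
\Big\|\frac s\kappa e_i-J(w_s^i-w_*)\Big\|\leq s\big(\alpha_s(w_s^i)+2\alpha_s(w_*)\big).
\]
Let $V$ be the matrix with columns $\frac\kappa s(w_s^i-w_*)$. Then $\|V\|\leq\kappa\sqrt d$ and $\|I-JV\|\leq\kappa a_s\leq1/2$. We conclude with $J^{-1}=V(JV)^{-1}$.
\end{proof}

\section{Safeguarded quasi-Newton algorithm}

At the scales where $\Psi$ is far from affine, we fall back on Algorithm~\ref{alg:anchor}. This is the composite form \cite{COZ24} of the fast extragradient method \cite{LK21}. Each of its steps costs two evaluations. Its guarantee is known, and we include the short proof to fix the constant.

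\begin{algorithm}
\begin{align*}
&z^0\in\mathbb R^d,\quad u^0=0\\
&\forall t\in\mathbb N:\\
&\qquad c^t=z^t+\tfrac1{t+1}(z^0-z^t)\\
&\qquad w^{t+1}=c^t-T\big(c^t-\tfrac t{t+1}u^t\big)+b\\
&\qquad z^{t+1}=\prox_F(w^{t+1}),\qquad u^{t+1}=\Psi(w^{t+1})-b
\end{align*}
\caption{Extragradient method anchored at $z^0$}\label{alg:anchor}
\end{algorithm}

\begin{lemma}\label{lem:anchor}
For every saddle point $z_*$ and every $t\geq1$, $r(w^t)\leq2\|z^0-z_*\|/t$.
\end{lemma}
\begin{proof}
Let $\tilde u=c^t-z^{t+1}$. We have
\[
t(z^{t+1}-z^t)=z^0-z^{t+1}-(t+1)\tilde u,\qquad(t+1)(z^{t+1}-z^t)=z^0-z^t-(t+1)\tilde u .
\]
The monotonicity inequality $t(t+1)\langle u^{t+1}-u^t,z^{t+1}-z^t\rangle\geq0$, which is trivial for $t=0$, therefore reads
\[
(t+1)\langle u^{t+1},z^0-z^{t+1}\rangle-t\langle u^t,z^0-z^t\rangle\geq(t+1)\big\langle(t+1)u^{t+1}-tu^t,\tilde u\big\rangle .
\]
Next, $u^{t+1}-\tilde u=T(z^{t+1})-T(c^t-\frac t{t+1}u^t)$, so $\|u^{t+1}-\tilde u\|\leq\|\frac t{t+1}u^t-\tilde u\|$. Squaring shows that the right-hand side above is at least $\frac12\big((t+1)^2\|u^{t+1}\|^2-t^2\|u^t\|^2\big)$. We sum over $t$ and use monotonicity once more:
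\[
\frac t2\|u^t\|^2\leq\langle u^t,z^0-z^t\rangle\leq\langle u^t,z^0-z_*\rangle .\qedhere
\]
\end{proof}

Our method is Algorithm~\ref{alg:main}. Its approximate saddle points are $\prox_F(w_k)$. The step uses the average of $\Psi$ at two random points, and not $\Psi(w_k)$, because the analysis gives no control of the linear model at $w_k$ itself. The factor $(k+1)^{1/4}$ eventually exceeds $\kappa$, so that $\kappa$ need not be known. The linear algebra takes $O(d^2)$ operations per iteration if one updates a QR factorization of $B_k$.

\begin{algorithm}
\begin{algorithmic}
\STATE Start a \emph{global run} of Algorithm~\ref{alg:anchor} anchored at $z_0$. Do one step and call the result $w_0$. Set $B_0=I$.
\FOR{$k=0,1,\dots$, as long as $r_k:=r(w_k)>0$}
\STATE Let $s_k$ be the smallest power of $2$ such that $s_k\geq(k+1)^{1/4}r_k$.
\STATE Draw an independent standard Gaussian vector $\xi_k$ and compute $u_k^\pm=\Psi(w_k\pm s_k\xi_k)-b$.
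\STATE $\hat w_k=w_k-\frac12B_k^{-1}(u_k^++u_k^-)$, or $\hat w_k=w_k$ if $B_k$ is singular
\STATE $B_{k+1}=B_k+\Big(\dfrac{u_k^+-u_k^-}{2s_k}-B_k\xi_k\Big)\dfrac{\xi_k^\top}{1+\|\xi_k\|^2}$
\IF{$r(\hat w_k)\leq r_k/4$}
\STATE $w_{k+1}=\hat w_k$
\ELSE
\STATE \emph{Safeguard.} Start a \emph{local run} of Algorithm~\ref{alg:anchor} anchored at $\prox_F(w_k)$.
\STATE In each round, advance both the local run and the global run by one step.
\STATE Stop as soon as one of them gives a point with residual at most $r_k/4$, and call it $w_{k+1}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\caption{Safeguarded Broyden method with random evaluation points}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:global}
Let $b$ be any vector such that a saddle point exists, and let $D_b=\dist(z_0,\mathcal T^{-1}(b))$. For every realization of $(\xi_k)$ and every $\epsilon>0$, Algorithm~\ref{alg:main} reaches $r_k\leq\epsilon$ within $2+46D_b/\epsilon$ evaluations.
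\end{theorem}
\begin{proof}
We have $r_k\leq2D_b4^{-k}$, so the number $K$ of iterations with $r_k>\epsilon$ is at most $2D_b/\epsilon$. In these iterations, a safeguard round ends its call whenever the counter of the global run is at least $8D_b/\epsilon$, by Lemma~\ref{lem:anchor}. There are thus at most $8D_b/\epsilon+K$ rounds, and each costs four evaluations. The total is at most $2+3K+4(8D_b/\epsilon+K)$.
\end{proof}

By Proposition~\ref{prop:normal}, the smoothed gap after $t$ evaluations is therefore $O(D_b^2/(\beta t^2))$ for all $\beta>0$. For bounds that do not depend on the dimension, the order $1/t$ of the residual matches the lower bound of \cite{YR21}.

\section{Superlinear convergence}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and let $p\in(0,1/2)$. Set $\kappa=1+180d^3D/(\sigma p)$, or $\kappa=1+2/\mu$ if $\mathcal T$ is $\mu$-strongly monotone. With probability at least $1-2p$ over $b$ and $(\xi_k)$, the following holds for all integers $N\geq2$. Algorithm~\ref{alg:main} finds a point $w_k$ such that
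\[
r_k\leq8(D+\sigma)\,2^{-N}\qquad\text{and}\qquad G_\beta(\prox_F(w_k))\leq\frac{32(D+\sigma)^2}{\beta}\,4^{-N}\quad\text{for all }\beta>0,
\]
using at most
\[
\frac{30N}{\log_2N}+CN^{9/10}\quad\text{evaluations,}\qquad\text{where}\quad C=\frac{c\,\kappa^2d^{3/2}(\kappa^4+d\Lambda)}{p}.
\]
Here $\Lambda=\ln(16(1+D/\sigma))$ and $c\geq1$ is an absolute constant. In particular, the number of evaluations is at most $31N/\log_2N+O(C^{19})$.
\end{theorem}
\begin{proof}
All the constants hidden in $O(\cdot)$ are absolute. Let $\mathcal E$ be given by Proposition~\ref{prop:eb}, with $\mathcal E=Q$ in the strongly monotone case. Fix $N\geq1$, let $\epsilon=2^{-N}\ell$, and let $K$ be the first index such that $r_K\leq\epsilon$. We measure the quality of the quasi-Newton steps by
\[
\theta_k=\min\Big(1,\frac{r(\hat w_k)}{r_k}\Big),\qquad S_N=\sum_{k<K}\theta_k .
\]
Our goal is to show that $S_N$ grows more slowly than $N$.

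\emph{Step 1: the scales.}
We have $r_0\leq2D$ and $r_{k+1}\leq r_k/4$. It follows that $s_{k+1}\leq s_k/2$ and $r_k\leq s_k\leq4D2^{-k}\leq\ell2^{-k}$. Hence $K\leq N$, and
\begin{equation}\label{eq:ratio}
1\leq s_k/r_k\leq2N^{1/4}\qquad\text{for }k<K .
\end{equation}
Let $k_0=\lceil\max(\kappa^4,\log_2(4D/\rho))\rceil=O(\kappa^4+d\Lambda)$. For $k_0\leq k<K$, the scales $s_k$ are distinct elements of the deterministic set
\[
\mathcal S=\{2^{-j}\ell:\ 0\leq j<N,\ 2^{-j}\ell\leq\rho\}.
\]
Let $\Sigma=\sum_{s\in\mathcal S}\alpha_s(w_*)$. For $s\in\mathcal S$ we have $s/\kappa\leq\sigma/d$, so Proposition~\ref{prop:rough} gives
\begin{equation}\label{eq:budget}
\E_b\Sigma\leq310d\sqrt{\Lambda N},\qquad\E_b\sum_{s\in\mathcal S}a_s\leq930d^2\sqrt{\Lambda N}.
\end{equation}

In Steps 2 and 3, we fix $b\in\mathcal E$ and consider $k_0\leq k<K$. By \eqref{eq:eb}, $\|w_k-w_*\|\leq\kappa r_k\leq s_k$. We write $\E_k$ for the expectation over $\xi_k$ given the past, and we set
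\[
J^k=J_{s_k}(w_*),\qquad\Delta_k=\|B_k-J^k\|_F,\qquad\eta_k^\pm=\eta_{s_k}(w_k\pm s_k\xi_k),\qquad\bar\eta_k=\frac{\|\eta_k^+\|+\|\eta_k^-\|}{2s_k}.
\]
Then $u_k^\pm=J^k(w_k-w_*\pm s_k\xi_k)+\eta_k^\pm$, and $\E_k\bar\eta_k\leq2\alpha_{s_k}(w_*)$ by Lemma~\ref{lem:model}(i).

\emph{Step 2: the matrices follow the linear models.}
Let $\Pi_k=\xi_k\xi_k^\top/(1+\|\xi_k\|^2)$. The update reads
\[
B_{k+1}-J^k=(B_k-J^k)(I-\Pi_k)+\frac{\eta_k^+-\eta_k^-}{2s_k}\,\frac{\xi_k^\top}{1+\|\xi_k\|^2}.
\]
The last term has Frobenius norm at most $\bar\eta_k/2$. We have $(I-\Pi_k)^2\preceq I-\Pi_k$. Moreover $\E_k\Pi_k\succeq I/(4d)$, by rotation invariance and because the Cauchy--Schwarz inequality gives, for a standard Gaussian scalar $\gamma$,
\[
\E\frac{\|\xi\|^2}{1+\|\xi\|^2}\geq\E\frac{\gamma^2}{1+\gamma^2}\geq\frac{(\E\gamma^2)^2}{\E[\gamma^2(1+\gamma^2)]}=\frac14 .
\]
Therefore
\[
\E_k\|B_{k+1}-J^k\|_F\leq\Big(1-\frac1{8d}\Big)\Delta_k+\alpha_{s_k}(w_*).
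\]
If $k+1<K$, the definition of $\alpha_s$ also gives $\|J^k-J^{k+1}\|_F\leq\sum_{s_{k+1}<s\leq s_k}\alpha_s(w_*)$. These ranges of scales are disjoint subsets of $\mathcal S$.

To bound the initial error, we use that $\Psi$ is $2$-Lipschitz. It gives $\|J^k\|_F\leq2\sqrt d$, and $\|B_{k+1}\|_F\leq\|B_k\|_F+2$ at every iteration, including those before $k_0$. So $\Delta_{k_0}\leq3\sqrt d+2k_0$. The event $\{k<K\}$ is determined before $\xi_k$ is drawn. We may thus take expectations and sum over $k$, which yields
\begin{equation}\label{eq:tracking}
\E_\xi\sum_{k_0\leq k<K}\Delta_k\leq8d\big(3\sqrt d+2k_0+2\Sigma\big).
\end{equation}

\emph{Step 3: quality of one step.}
We claim that
\begin{equation}\label{eq:step}
\theta_k\leq2\kappa a_{s_k}+8\kappa\sqrt d\,\frac{s_k}{r_k}\,(\Delta_k+\bar\eta_k).
\end{equation}
If $\kappa a_{s_k}>1/2$ or $4\kappa\sqrt d\,\Delta_k>1$, the right-hand side exceeds $1$ and there is nothing to prove. Otherwise, Lemma~\ref{lem:model}(ii) shows that $B_k$ is invertible with $\|B_k^{-1}\|\leq4\kappa\sqrt d$. In that case
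\[
\hat w_k-w_*=B_k^{-1}\Big((B_k-J^k)(w_k-w_*)-\frac{\eta_k^++\eta_k^-}2\Big).
\]
So $r(\hat w_k)\leq2\|\hat w_k-w_*\|\leq8\kappa\sqrt d\,s_k(\Delta_k+\bar\eta_k)$, which proves \eqref{eq:step}.

\emph{Step 4: a bound on $S_N$ for all $N$.}
We bound $\theta_k$ by $1$ for $k<k_0$ and sum \eqref{eq:step} over the other iterations. By \eqref{eq:ratio} and \eqref{eq:tracking}, for $b\in\mathcal E$,
\[
\E_\xi S_N\leq k_0+2\kappa\sum_{s\in\mathcal S}a_s+16\kappa\sqrt d\,N^{1/4}\Big(8d\big(3\sqrt d+2k_0+2\Sigma\big)+2\Sigma\Big).
\]
With \eqref{eq:budget}, this gives $\E[\mathbf 1_{\mathcal E}S_N]\leq C_0N^{3/4}$, where $C_0=O(\kappa d^{3/2}(\kappa^4+d\Lambda))$. Hence
\[
\E\Big[\mathbf 1_{\mathcal E}\sum_{i\geq0}2^{-4i/5}S_{2^i}\Big]\leq\frac{C_0}{1-2^{-1/20}}\leq30C_0 .
\]
The quantity $S_N$ is nondecreasing in $N$. By Markov's inequality, with probability at least $1-2p$, we have $b\in\mathcal E$ and
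\begin{equation}\label{eq:SN}
S_N\leq\frac{60C_0}p\,N^{4/5}\qquad\text{for all }N\geq1 .
\end{equation}

\emph{Step 5: counting evaluations.}
We work on this event, with $N\geq2$. At most $N^{1/10}S_N$ iterations have $\theta_k>N^{-1/10}$. Every iteration satisfies $r_{k+1}\leq\theta_kr_k$, and $r_0\leq\ell$. So at most $1+10N/\log_2N$ iterations before $K$ have $\theta_k\leq N^{-1/10}$. Therefore
\[
K\leq1+\frac{10N}{\log_2N}+N^{1/10}S_N .
\]
The safeguard is called only when $\theta_k>1/4$, that is, at most $4S_N$ times. When the error bound applies to $w_k$, we have $\|\prox_F(w_k)-Z(b)\|\leq\kappa r_k$. By Lemma~\ref{lem:anchor}, the local run then ends the call within $\lceil8\kappa\rceil$ rounds, which cost at most $36\kappa$ evaluations. In the strongly monotone case, the error bound always applies. In the general case, it applies once $r_k\leq\rho$, and by Theorem~\ref{thm:global} the earlier work is at most $2+46D/\rho\leq2+\kappa$.

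The total number of evaluations is thus at most $2+\kappa+3K+144\kappa S_N$, and \eqref{eq:SN} gives the announced bound. The accuracy statements follow from $\ell\leq8(D+\sigma)$ and Proposition~\ref{prop:normal}. Finally, $\log_2N=O(N^{1/20})$. So either $CN^{9/10}\leq N/\log_2N$, or $N=O(C^{20})$ and $CN^{9/10}=O(C^{19})$.
\end{proof}

The algorithm does not depend on $\sigma$, $D$ or $p$. We can therefore state a qualitative consequence without Assumption~\ref{ass}.

\begin{corollary}\label{cor:ae}
Let $f$, $g^*$ and $\Phi$ be as in Section~2. For Lebesgue almost every $b$ such that a saddle point exists, the following holds almost surely. For all large enough $t$, the iterate of Algorithm~\ref{alg:main} available after $t$ evaluations has residual at most $t^{-t/32}$.
\end{corollary}
\begin{proof}
The range of $\mathcal T$ lies between a convex set and its closure \cite[Thm.~12.41]{RW98}. Its points that are not interior thus form a null set. Around an interior point $\bar b$, the operator $\mathcal T^{-1}$ is locally bounded \cite[Cor.~12.38]{RW98}, so $\mathcal T-\bar b$ satisfies Assumption~\ref{ass} for some $\sigma$ and $D$. Replacing $(T,b)$ by $(T-\bar b,b-\bar b)$ does not change the iterates. We cover the interior of the range by countably many such cubes $\bar b+Q$ and let $p\to0$ in Theorem~\ref{thm:main}.

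For almost every $b$ and almost surely, the residual $2^{-N}\ell$ is then reached within $31N/\log_2N$ evaluations for all large $N$. For large $t$, the integer $N=\lfloor t\log_2t/31\rfloor$ satisfies $N\geq t$. Hence $31N/\log_2N\leq t$, while $2^{-N}\ell\leq2\ell\,t^{-t/31}\leq t^{-t/32}$.
\end{proof}

\section{Lower bounds}

In this section, $n=1$, $m=0$ and $F=0$, so the residual at $x$ is $|T(x)-b|$. Since $T$ is $1$-Lipschitz, we have $G_\beta(x)\geq|T(x)-b|^2/(2(1+\beta))$, and the bounds transfer to the smoothed gap. Algorithms may be randomized, and they know $b$.

We first explain why a perturbation is needed. The argument is a version of the classical lower bound for bisection \cite{NY83}.

\begin{proposition}\label{prop:worst}
Let $b=0$ and $q\geq1$. For every algorithm that outputs a point after $q-1$ evaluations of $T$, there is an instance with $\frac12\leq T'\leq1$ almost everywhere and a solution in $[-1,1]$ on which the output has residual at least $\frac23\,8^{-4q}$ with probability at least $1/2$.
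\end{proposition}
\begin{proof}
Let $T(x)=2x/3$ outside $(-1,1)$, and start from the interval $[-1,1]$. Given an interval $[c-h,c+h]$ with $T(c\pm h)=\pm2h/3$, choose the next one uniformly among $[c-h/4,c]$ and $[c,c+h/4]$. Give $T$ the values $\pm h/12$ at its endpoints and interpolate linearly on the two remaining pieces. The slopes are $7/12$ and $7/9$. Repeating this forever defines $T$.

Treat the output as a $q$-th query. At each query, reveal choices until the query is no longer interior to the current interval. Each new choice achieves this with probability at least $1/2$. So at most $2q$ choices are revealed on average, and at most $4q$ with probability at least $1/2$. In that case the residual is at least $\frac23\,8^{-4q}$. Averaging over the choices gives a fixed instance.
\end{proof}

We now show that the rate of Theorem~\ref{thm:main} has the right order.

\begin{theorem}\label{thm:lower}
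Let $b$ be uniform on $[-1,1]$ and let $q\geq1$. For every algorithm that outputs a point after $q-1$ evaluations of $(\Phi,T)$, there is a function $\Phi$, independent of $b$, with the following properties. We have $\frac13\leq T'\leq1$ almost everywhere, Assumption~\ref{ass} holds with $z_0=0$, $\sigma=1$ and $D=4$, and the output has residual at least $(9q)^{-4q}$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Let $M=384q^3$. For $j\geq0$, let $\mathcal I_j$ be the subdivision of $[-1,1]$ into $M^j$ closed intervals of equal length. For an interval $I$, let $\psi_I$ vanish outside $I$. Inside $I$, let it be the distance to the nearest of the two endpoints and the midpoint, with a plus sign on the left half and a minus sign on the right half. Then $\psi_I$ is $1$-Lipschitz and has integral zero. With independent variables $U_I$, uniform on $[-1,1]$, define
\[
Z(v)=2v+\frac1q\sum_{j=0}^{q-1}\sum_{I\in\mathcal I_j}U_I\psi_I(v).
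\]
The slopes of $Z$ lie in $[1,3]$, and $Z([-2,2])=[-4,4]$. Let $\Phi$ be the Fenchel conjugate of $v\mapsto\int_{-1}^vZ$. Then $T=Z^{-1}$, and the first two properties hold.

Let $I_j$ be the interval of $\mathcal I_j$ that contains $b$. With probability at least $1-(q+1)/(8q)\geq3/4$,
\begin{equation}\label{eq:goodb}
|\psi_{I_j}(b)|\geq\frac{|I_j|}{32q}\qquad\text{for }j=0,\dots,q .
\end{equation}
Fix such a $b$, the random seed of the algorithm, and all the $U_I$ except $U_{I_0},\dots,U_{I_{q-1}}$. Let $Z^t$ be obtained from $Z$ by setting $U_{I_j}=0$ for $j\geq t$. The difference $Z-Z^t$ is supported in $I_t$ and has integral zero. Hence $Z(I_t)=Z^t(I_t)$, and the functions $\Phi$ associated with $Z$ and $Z^t$ coincide outside this interval.

Consider the run in which the $t$-th query $x_t$ is answered using $Z^t$, and call its output $x_q$. The point $x_t$ depends only on $U_{I_0},\dots,U_{I_{t-2}}$. Given these variables,
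\[
Z^t(b)=Z^{t-1}(b)+\frac1qU_{I_{t-1}}\psi_{I_{t-1}}(b)
\]
is uniform on an interval of length at least $|I_{t-1}|/(16q^2)$, by \eqref{eq:goodb}. If $x_t\in Z(I_t)$, then $|x_t-Z^t(b)|\leq3|I_t|$. This has probability at most $96q^2/M=1/(4q)$.

With probability at least $1/2$ overall, \eqref{eq:goodb} holds and $x_t\notin Z(I_t)$ for all $t\leq q$. This run then coincides with the true one, and $T(x_q)\notin I_q$. So
\[
|T(x_q)-b|\geq\frac{|I_q|}{32q}=\frac{M^{-q}}{16q}\geq(9q)^{-4q}.
\]
Averaging over $(U_I)$ gives a fixed function $\Phi$.
\end{proof}

Thus, an algorithm that reaches the residual $2^{-N}$ with probability greater than $1/2$ on all these instances needs $\Omega(N/\log N)$ evaluations, although $d$, $D/\sigma$ and $\mu$ are fixed.

\section{Conclusion}

We have determined how the cost of solving a randomly perturbed convex-concave problem depends on the accuracy. When the perturbed problems have uniformly bounded solutions, $N$ bits require $\Theta(N/\log N)$ first-order evaluations, up to an additive polynomial term. The constants in this estimate depend neither on the dimension nor on the conditioning. A safeguarded Broyden method attains the bound for arbitrary convex proximable terms, while keeping the $O(1/t)$ worst-case rate.

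Two questions remain open. The first is whether the additive term can be made polynomial in $d$ and $\log(LD/\sigma)$ without strong monotonicity. This would probably require a sampling distribution that adapts to the local curvature. The second is whether a limited-memory method, such as the one tested in \cite{Fer25}, can enjoy a comparable guarantee.

\end{document}
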